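# A SEPARATION PRINCIPLE FOR STOP-GRADIENT LEARNING FROM OUTCOME LABELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An agent trained offline from one label per episode has two jobs: dividing the label among the steps, and propagating values backward. Direct methods merge the two by reading the reward off the critic and training with stop-gradients. We prove that this merger destroys convergence even with lookup tables, exact labels and uniformly random logs. We consider all linear stop-gradient rules, which may use momentum, target copies and any number of auxiliary tables. A polynomial sample size can guarantee convergence of such a rule only if its implied reward ignores the bootstrapped values, that is, only if it contains a separate reward model.

For Stochastic-TBRM we locate the failure precisely. On one two-action MDP of horizon $H$, its gradient flow fails with infinite data for every ratio of learning rates up to $e^{cH}$. With an exact auxiliary critic and infinite data, it converges globally on every MDP. Sampling noise nevertheless makes it unstable until the number of episodes reaches about $(2A/(A+1))^H$, where $A$ is the number of actions, and this base is exact. Separating the two jobs restores global convergence with polynomial data and time.

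## 1 INTRODUCTION

Logs of interactive agents usually carry a single score for each episode. The classical way to learn from them has two stages: fit a stepwise reward whose sums match the scores, then run reinforcement learning on it (Efroni et al., 2021). Direct methods remove the first stage by expressing the reward through the policy or the critic (Rafailov et al., 2023; Hejna & Sadigh, 2023). With deterministic transitions this gives a single regression problem, Trajectory Bellman Residual Minimization (TBRM; Yuan et al., 2025).

Stochastic-TBRM (Anonymous, 2027) carries the idea to random transitions. It learns a critic $Q$ and an auxiliary estimate $\xi$ of the next-state value, and fits the sum of $Q-\xi$ along an episode to its label. Each function is trained with the other frozen. Its authors prove that approximate minimizers of an idealized loss give good policies. Their optimization bound contains the training loss itself as an error term, and they leave open whether the updates find a good policy.

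With stepwise rewards and lookup tables, the corresponding updates converge by backward induction, because errors travel only from later steps to earlier ones. An episode-level error also carries mistakes from earlier steps to later ones, and so closes a loop. We ask:

*Can credit assignment and bootstrapping share one set of stop-gradient updates, or must the reward be learned separately?*

For linear rules, we show that it must be learned separately. Our contributions are:

- **A separation principle.** If a rule's critic uses the labels and its implied reward responds to bootstrapped values, then no polynomial sample size guarantees convergence (Theorem 2). A rule without this feedback has a polynomial guarantee covering both the fitted auxiliary and the optimizer (Proposition 3).
- **Tuning does not repair Stochastic-TBRM.** A single MDP defeats every learning-rate ratio up to $e^{cH}$, with infinite data (Theorem 4).
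- **A sharp threshold for an exact auxiliary critic.** A hidden triangular structure gives global convergence with infinite or exponentially large data (Theorem 5). With less data, a typical sample makes the optimum unstable, although every minimizer of the empirical loss is exactly optimal. We find the exact base of the stability threshold (Theorem 6).

## 2 PRELIMINARY

**Environment.** We use a finite undiscounted MDP with layers $h=0,\dots,H-1$, with $A\ge2$ actions and with rewards $r(x)\in[0,1]$, where $x=(s,a)$. States include their layer, and a subscript $h$ restricts a function to layer $h$. For a state function $V$, let $PV(x)=\mathbb E[V(s')\mid x]$, which is zero on the last layer. For a policy $\pi$, let $\pi u(s)=\sum_a\pi(a\mid s)u(s,a)$.

At temperature $\beta>0$, put $V_Q(s)=\beta\log\sum_ae^{Q(s,a)/\beta}$ and $\pi_Q=e^{(Q-V_Q)/\beta}$. The entropy-regularized return $J$ is maximized by $\pi^\star=\pi_{Q^\star}$, where $Q^\star=r+PV_{Q^\star}$.

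**Offline data.** A Markov policy $\mu$ generates independent episodes $\tau_1,\dots,\tau_n$, each labeled with its total reward. Let $d(x)>0$ be the probability of visiting $x$, let $d_{\min}=\min_xd(x)$, and let $p=\min_{s,a}\mu(a\mid s)$. We use the norm $\|f\|^2=\sum_xd(x)|f(x)|^2$, and write $\mathrm{poly}$ for a quantity bounded by a fixed polynomial in $H$ and $1/d_{\min}$.

The centering operator is $Cu=u-\mu u$. Note that $\pi_Q\to\pi^\star$ if and only if $CQ\to CQ^\star$. Define

$$\Sigma f(x)=\mathbb E\Big[\sum_hf(x_h)\,\Big|\,x\in\tau\Big],\qquad \widehat\Sigma f(x)=\frac1{n\,d(x)}\sum_{i:\,x\in\tau_i}\ \sum_{x'\in\tau_i}f(x').$$

Both operators are self-adjoint and positive semidefinite, and $\|\Sigma\|\le H$. Let $\sigma$ be the smaller of $1$ and the least positive eigenvalue of $\Sigma$. Let $\widehat P$ be the empirical transition operator. The case $n=\infty$ means $\widehat\Sigma=\Sigma$ and $\widehat P=P$.

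Put $E=\widehat\Sigma-\Sigma$. With probability at least $1-1/H$,

$$\|E\|\le\frac{H^{3/2}}{d_{\min}\sqrt n},\qquad \|Ef\|\le\frac{\|E\|}{\sigma}\|\Sigma f\|\quad\text{for all }f.\tag{1}$$

The first bound is Chebyshev's inequality, since $\widehat\Sigma$ averages independent operators of Hilbert–Schmidt norm at most $H/d_{\min}$. The second holds because $\ker\Sigma\subseteq\ker\widehat\Sigma$. The diagonal of $E$ shows that each pair is visited at least $(1-\|E\|)\,n\,d(x)$ times.

## 3 STOP-GRADIENT RULES

A learner holds tables that determine an implied reward $\hat r$ and a critic $Q$. Each table entry receives two signals:

$$e=\widehat\Sigma(\hat r-r),\qquad v=\widehat PV_Q.$$

The *label error* $e$ is the gradient of half the trajectory loss with respect to $\hat r$, divided by $d$. It depends on $r$ only through the labels. The *bootstrapped value* $v$ is the auxiliary regression target. We study full-batch updates in continuous time, as in the ODE method (Borkar & Meyn, 2000).

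**Stochastic-TBRM.** The double stop-gradient updates are

$$\dot Q=-e,\qquad\dot\xi=\omega(v-\xi),\qquad\hat r=Q-\xi,\tag{2}$$

where $\omega>0$ is the ratio of auxiliary to critic learning speed. With an exact auxiliary critic, $\xi=PV_Q$, they become

$$\dot Q=-\widehat\Sigma\,(Q-r-PV_Q).\tag{3}$$

In all our counterexamples $d$ is constant, so dividing by $d$ only rescales time. There, (2) with $n=\infty$ is the small-step limit of Algorithm 1 of Anonymous (2027) without discounting, with $\omega=K_\xi\lambda_\xi\eta_\xi/(H\eta_Q)$ in their notation. Flow (3) is their algorithm with zero tracking error.

**General rules.** A *linear stop-gradient rule* consists of fixed real matrices $\mathsf A,\mathsf B,\mathsf D$. Each pair stores a vector $\theta_x$ of any fixed dimension, and

$$\dot\theta_x=\mathsf A\theta_x+\mathsf B\begin{pmatrix}e(x)\\ v(x)\end{pmatrix},\qquad\begin{pmatrix}\hat r(x)\\ Q(x)\end{pmatrix}=\mathsf D\theta_x.\tag{4}$$

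This covers (2), momentum, Polyak-averaged targets, extra auxiliary tables, and sending either signal to any table. The resulting flow is nonlinear through $V_Q$.

The rule's transfer matrix is the $2\times2$ matrix $G(\lambda)=\mathsf D(\lambda-\mathsf A)^{-1}\mathsf B$. If $G_{21}\equiv0$, the critic never sees the labels. If $G_{12}\equiv0$, then $\hat r$ is driven by its own label error alone, so it is a separately trained reward model. We call the rule **coupled** if neither entry vanishes identically.

**Instability.** The Jacobian of each flow depends on the tables only through $\pi_Q$. Call the flow **unstable** if, at $\pi_Q=\pi^\star$, the generalized eigenspaces with positive real part contain a direction whose critic component has $CQ\ne0$. By continuity of spectral projections, this property survives small changes in the Jacobian.

**Lemma 1 (Instability prevents learning).** *If the flow is unstable, then from Lebesgue-almost every initialization $\pi_{Q(t)}$ does not converge to $\pi^\star$.*

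**The cycle.** All lower bounds use one MDP. Each layer has positions $s\in\mathbb Z_q$, and the initial position is uniform. Among the actions $0,\dots,A-1$, action $1$ moves to $s+1$ and pays $1$. The others stay at $s$ and pay $0$. The logging policy is uniform, so $p=1/A$ and $d\equiv1/(qA)$. The optimal policy plays action $1$ with probability

$$p_\star=\frac{e^{1/\beta}}{e^{1/\beta}+A-1}>p.$$

Every policy has occupancy ratio at most $qA$, and $\sigma=1$ (Appendix A.3).

## 4 THEORETICAL ANALYSIS

Section 4.1 treats general rules and Section 4.2 sharpens the result for Stochastic-TBRM. All proofs are in Appendix A.

### 4.1 The separation principle

**Theorem 2 (Coupled rules fail).** *For every coupled rule there are $q,A,\beta$, independent of $H$, for which one of the following holds on the cycle.*

*(a) For all large $H$, the flow is unstable with $n=\infty$, and hence almost surely for all large $n$.*

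*(b) There are $K,c_0>0$ such that the flow is unstable with probability $1-O(1/H)$ whenever $H^K\le n\le e^{c_0H}$.*

*Alternative (a) holds unless $G_{22}\equiv0$ and $G_{11}\equiv-G_{12}G_{21}$.*

So for a coupled rule there is no polynomial sample size beyond which convergence is guaranteed. This holds however weak the coupling is.

To remove the coupling from (2), add every increment of $\xi$ to $Q$ as well:

$$\dot Q=-e+\dot\xi,\qquad\dot\xi=\omega(v-\xi),\qquad\hat r=Q-\xi.\tag{5}$$

Now $\dot{\hat r}=-e$, so (5) is reward regression running alongside value iteration. Its analysis is standard and gives the converse.

**Proposition 3 (The separated rule succeeds).** *On any MDP, if $n\ge\mathrm{poly}/\sigma^2$, the following holds with probability $1-O(1/H)$. For every $\omega>0$ and every initialization, (5) converges. The distance to the limit is at most $\mathrm{poly}\cdot e^{-t\min(\sigma,\omega/H)/4}$ times its initial value. The limiting policy is within $\mathrm{poly}\cdot(1+\beta)/\sqrt n$ of optimal.*

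### 4.2 Stochastic-TBRM

Theorem 2 fixes the rule before the horizon. For Stochastic-TBRM, the learning rates may be chosen with full knowledge of the instance.

**Theorem 4 (No learning-rate ratio works).** *Let $A=2$. For every $\beta>0$ there are $q$ and $c_0>0$ such that, for all large $H$, flow (2) on the cycle with $n=\infty$ is unstable for every $\omega\in(0,e^{c_0H}]$.*

The remaining hope is to solve the auxiliary regression exactly. At the population level this works.

**Theorem 5 (Convergence with an exact auxiliary).** *Consider (3) on any MDP with any Markov logging policy. Each statement holds with probability at least $1-1/H$, and always when $n=\infty$.*

*(i) If $n\ge\mathrm{poly}\cdot\sigma^{-2}p^{-H}$, then $\pi_{Q(t)}\to\pi^\star$ from every initialization.*

*(ii) If $n\ge\mathrm{poly}\cdot\sigma^{-2}\big(\frac2{1+p}\big)^H$, then the Jacobian at $\pi^\star$ has no eigenvalue with positive real part.*

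For uniform logging the base in (ii) is $2A/(A+1)$. It cannot be lowered.

**Theorem 6 (Exponentially many episodes are necessary).** *Fix $A\ge2$ and $1<B<2A/(A+1)$. There are $q,\beta,K$ such that, on the cycle, whenever $H^K\le n\le B^H$, with probability $1-O(1/H)$:*

- *every $Q$ whose implied reward $Q-PV_Q$ minimizes the empirical trajectory loss has $\pi_Q=\pi^\star$;*
- *flow (3) is unstable.*

*For $A=2$ and $B=1.3$, four states per layer suffice.*

**Remark 1 (Mechanism).** In (3), an error proportional to $e^{\lambda t}$ travels backward as if the agent followed the complex policy $(\pi^\star+\lambda\mu)/(1+\lambda)$. For imaginary $\lambda$, this can amplify the error by $\sqrt{2/(1+p)}$ per step. The label error then carries it forward again. With Markov population data and an exact auxiliary, it shifts all actions at a later state equally and is harmless. A lagging auxiliary breaks this cancellation, and so does sampling noise of size $n^{-1/2}$.

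**Remark 2 (Size of the failure).** At low temperature the error in the critic is large. Our infinite-data computations also hold for $p_\star=1$. Fix a rule and a horizon that are unstable there, and take $\beta$ small. While all gaps $Q(s,1)-Q(s,a)$ with $a\neq1$ lie in $[1/2,3/2]$, the Jacobian is arbitrarily close to its value at $p_\star=1$. The proof of Lemma 1 therefore applies to that whole region. From almost every start, some learned gap, whose true value is $1$, is wrong by more than $1/2$ at arbitrarily large times.

**Remark 3 (Robustness).** Each instability persists for discount factors close enough to $1$ and under small transition noise. For $n=\infty$, appending an independent random observation to every state preserves the eigenvectors, so determinism is not the cause. Euler steps of any size $\eta>0$ keep the eigenvalue unstable, since $|1+\eta\lambda|>1$.

## 5 CONCLUSION

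Among linear stop-gradient rules, a separate reward model is necessary for convergence from polynomially many outcome-labeled episodes. The guarantees previously proved for minimizers of the Stochastic-TBRM loss remain valid, but its updates need not reach those minimizers.

Our results concern full-batch flows, and we do not analyze minibatch noise. Theorem 2 does not cover rules that depend on $H$ or that differentiate through the next-state value. For (3) with uniform logging we determine the threshold for linear stability. The base for global convergence is known only to lie between $2A/(A+1)$ and $A$.

## A PROOFS

### A.1 Instability prevents learning

**Proof of Lemma 1.** Each flow has the form $\dot\theta=\mathsf L\theta+\mathsf NV_Q+\text{const}$, with $Q$ linear in $\theta$. It is smooth and globally Lipschitz. Let $\mathsf J$ be its Jacobian at $\pi^\star$, and write $\mathsf O\theta=CQ$.

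We have $V_Q-V_{Q'}=\bar\pi(Q-Q')$, where $\bar\pi$ averages the softmax policy over the segment from $Q'$ to $Q$. So the difference $y$ of two solutions satisfies

$$\dot y=\mathsf Jy+\mathsf N(\bar\pi-\pi^\star)\mathsf Oy.\tag{6}$$

Let $Z_\delta$ be the closed set of initial points with $\|C(Q(t)-Q^\star)\|\le\delta$ for all $t\ge0$. For two points of $Z_\delta$, the output $\mathsf Oy$ is bounded and $\bar\pi-\pi^\star=O(\delta)$.

Take the quotient by the largest $\mathsf J$-invariant subspace of $\ker\mathsf O$. Equation (6) descends to this quotient, where $(\mathsf O,\mathsf J)$ is observable. By hypothesis, the quotient retains an eigenvalue with positive real part. Observability bounds $y(t)$ by the output and the last term of (6) on $[t,t+1]$. Hence $y$ is bounded in the quotient.

Choose $\epsilon>0$ smaller than every positive real part of an eigenvalue. Solve Lyapunov equations on the stable and unstable subspaces of $\mathsf J-\epsilon$. This gives a quadratic form $\mathcal V$ on the quotient, positive at some $y_0$, with $\dot{\mathcal V}\ge2\epsilon\mathcal V+\|y\|^2$ along $\dot y=\mathsf Jy$. For small $\delta$, we then have $\dot{\mathcal V}\ge2\epsilon\mathcal V$ along (6).

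Since $y$ is bounded, $\mathcal V(y(0))\le0$. Thus every line parallel to a lift of $y_0$ meets $Z_\delta$ at most once, and $Z_\delta$ is null by Fubini's theorem. A solution whose policy converges to $\pi^\star$ lies in $Z_\delta$ at some integer time. The flow maps are diffeomorphisms, so the initial points of such solutions form a null set. ∎

### A.2 Infinite data

Work on the cycle with $n=\infty$ and $q,H\ge3$. Put $\vartheta=2\pi/q$ and $c=e^{i\vartheta}$. Let $c_a=c$ for $a=1$ and $c_a=1$ otherwise. Define

$$m=1+p(c-1),\qquad m_\star=1+p_\star(c-1),$$

$$\alpha=\frac{G_{11}}{1-G_{11}},\qquad\kappa=\frac{G_{12}G_{21}}{1-G_{11}},\qquad b=G_{22}.$$

The ratio $m_\star/m$ is not real, because $\operatorname{Im}(m_\star\bar m)=(p_\star-p)\sin\vartheta$.

Call $\lambda$ *admissible* if $\operatorname{Re}\lambda>0$, it is not an eigenvalue of $\mathsf A$, and

$$G_{11}\ne1,\qquad\kappa\ne0,\qquad|b|<\tfrac12,\qquad(b,\alpha+\kappa)\ne(0,0).$$

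Starting from $\phi_{H-1}=1$ and $\psi_{H-1}=\chi_H=0$, define backward

$$\begin{aligned}\chi_h&=\phi_h+m_\star(\psi_h+b\chi_{h+1}),\\ \psi_{h-1}&=\alpha\phi_h+(1+\alpha)m\psi_h+\kappa\chi_h,\\ \bar m\phi_{h-1}&=\phi_h+m\psi_h-\psi_{h-1}.\end{aligned}\tag{7}$$

**Lemma 7 (Eigenvalue equation).** *If $\lambda$ is admissible and $\phi_0(\lambda)=0$, then the flow is unstable.*

*Proof.* Set

$$e_h(s,a)=c^s(\phi_h+c_a\psi_h),\qquad v_h(s,a)=c^sc_aG_{21}\chi_{h+1},$$

and $\theta=(\lambda-\mathsf A)^{-1}\mathsf B(e,v)^\top$. The outputs of $\theta$ are $(\hat r,Q)^\top=G(e,v)^\top$. To show $\mathsf J\theta=\lambda\theta$, it suffices to check that $v=P\pi^\star Q$ and $e=\Sigma\hat r$.

We have $Q_h=G_{21}c^s[\phi_h+c_a(\psi_h+b\chi_{h+1})]$. The first line of (7) gives $\pi^\star Q_h=G_{21}c^s\chi_h$, so $v=P\pi^\star Q$.

Let $F_h=G_{11}\phi_h+m\psi_h$ and $F_H=0$. The second line of (7) gives

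$$\hat r_h(s,a)=c^s\big[G_{11}\phi_h+c_a(\psi_h-F_{h+1})\big].$$

By backward induction, $\mathbb E[\sum_{j\ge h}\hat r(x_j)\mid s_h=s]=c^sF_h$.

Given $s_{h+1}$, the action $a_h$ is uniform and $c^{s_h}=c^{s_{h+1}}\bar c_{a_h}$. By the third line of (7),

$$\bar m\phi_h+\psi_h-F_{h+1}=(1-G_{11})\phi_{h+1}.$$

Since $\phi_0=0$, forward induction gives $\mathbb E[\sum_{j<h}\hat r(x_j)\mid s_h=s]=c^s(1-G_{11})\phi_h$. Adding the past, present and future terms yields $\Sigma\hat r=e$.

Suppose $CQ=0$. Then $\psi_h=-b\chi_{h+1}$, and so $\chi_h=\phi_h$. The second line of (7) at $h=H-1$ gives $\alpha+\kappa+b=0$. At $h=H-2$ it then gives $(1+\alpha)mb=0$. Since $1+\alpha\ne0$, we get $b=\alpha+\kappa=0$, contrary to admissibility. ∎

**Solving the recursion.** Continue (7) indefinitely, and let $X(y)=\sum_{j\ge0}\phi_{H-1-j}y^j$ and $Y(y)=\sum_{j\ge0}\psi_{H-1-j}y^j$. These series do not depend on $H$. Put

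$$k(y)=\frac{\kappa}{1-bm_\star y},\qquad\ell(y)=\alpha+k(y),\qquad N(y)=1-y\big((1+\alpha)m+km_\star\big).$$

The first two lines of (7) give $NY=y\ell X$. The third gives $(\bar m-y)X+(1-ym)Y=\bar m$. Hence $X=\bar mN/D$, where

$$\begin{aligned}D&=(\bar m-y)N+y\ell(1-ym)\\&=(\bar m-y)\big(1-ym-yk(m_\star-m)\big)+y\ell(1-|m|^2).\end{aligned}\tag{8}$$

Let $\Gamma=\kappa/(1-b)$ and

$$\Omega=\tfrac14(p_\star-p)^2\Gamma^2+p(1-p)(\alpha+\Gamma).$$

The following estimates are uniform on compact sets of $(\alpha,\kappa,b)$ with $|b|<1/2$ and $\operatorname{Re}\Omega>0$. As $\vartheta\to0$, we have $D\to(1-y)^2$ on $|y|\le2$. By Rouché's theorem, $D$ has exactly two zeros there for small $\vartheta$. Substituting $y=\bar m(1-i\vartheta t)$ in (8) gives

$$D=\vartheta^2\big[-t^2+(p_\star-p)\Gamma t+p(1-p)(\alpha+\Gamma)\big]+O(\vartheta^3).$$

The bracket vanishes at $t=(p_\star-p)\Gamma/2\pm\sqrt\Omega$. So the zeros $y_\pm$ are simple, are analytic in the parameters, and satisfy

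$$\log|y_+/y_-|=2\vartheta\operatorname{Im}\sqrt\Omega+O(\vartheta^2).\tag{9}$$

For fixed small $\vartheta$, Cauchy's formula on $|y|=2$ gives

$$\phi_0=R_+y_+^{-H}+R_-y_-^{-H}+O(2^{-H}),\qquad R_\pm=-\bar mN(y_\pm)/D'(y_\pm).\tag{10}$$

We find zeros of (10) by the argument of Sokal (2004), which extends Beraha et al. (1975).

**Lemma 8 (Competing exponentials).** *Let $f_H$ be analytic on a disc $U$, with $H^{-1}\log|f_H|$ uniformly bounded above. Suppose that this quantity converges on a dense set to $\max(g_+,g_-)$, where $g_\pm$ are harmonic and $g_+-g_-$ takes both signs. Then $f_H$ has a zero in $U$ for all large $H$.*

*Proof.* Otherwise $H^{-1}\log|f_H|$ is harmonic along a subsequence. By Harnack's theorem, a further subsequence converges to a harmonic function, which must be $\max(g_+,g_-)$. It agrees with each of $g_+$ and $g_-$ on an open set, so $g_+\equiv g_-$, a contradiction. ∎

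**Proof of Theorem 2(a).** Suppose that $b$ and $\alpha+\kappa$ are not both identically zero. The entries of $G$ are real rational functions vanishing at infinity, so every large real $\lambda_*$ is admissible. Fix one. Since $\Gamma(\lambda_*)\ne0$, taking $A$ large and then $\beta$ small gives $\Omega(\lambda_*)>0$.

Choose a disc $U$ around $\lambda_*$ whose closure is admissible and satisfies $\operatorname{Re}\Omega>0$. The function $\Omega$ vanishes at infinity, so it is not constant. By the open mapping theorem, $\operatorname{Im}\sqrt\Omega$ takes both signs on $U$. Fix $q$ so large that (9) also takes both signs.

We claim that $R_\pm(\lambda_*)\ne0$. At $\lambda_*$ the numbers $\alpha,\kappa,b$ are real. By (8), a common zero $y$ of $N$ and $D$ has $\ell(y)=0$ or $y=1/m$.

- If $\ell(y)=0$, then $k=-\alpha\ne0$ and $bm_\star y=1+\kappa/\alpha$. Admissibility forces $b\ne0$, so $m_\star y$ is real. But $N=0$ gives $1/(m_\star y)=(1+\alpha)m/m_\star-\alpha$, which is not real.
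- If $y=1/m$, then $N=0$ reads $\alpha+(\kappa-\alpha b)m_\star/m=0$. This forces $\alpha=\kappa=0$.

Both cases are impossible, so $R_\pm$ have only isolated zeros. Apply Lemma 8 to (10) with $g_\pm=-\log|y_\pm|$, and then Lemma 7. This proves instability for $n=\infty$. For fixed $H$, the Jacobian converges almost surely as $n\to\infty$, which gives the statement for large $n$. ∎

**Proof of Theorem 4.** For (2), we have $G_{11}=G_{21}=-1/\lambda$, $G_{12}=-\omega/(\lambda+\omega)$ and $G_{22}=0$. Every $\lambda$ with positive real part is admissible. Put $\nu=1/(1+\omega)$ and $\lambda=(1-\nu)w$. Then

$$\kappa=\frac1{(1+\nu w)(1+(1-\nu)w)},\qquad\ell=-\nu w\kappa,\qquad4\Omega=(p_\star-p)^2\kappa^2-\nu w\kappa.$$

These expressions extend continuously to $\nu\in[0,1]$. At $w=0$,

$$4\Omega=(p_\star-p)^2,\qquad4\,\partial_w\Omega=-2(p_\star-p)^2-\nu.$$

Fix a small $w_0>0$ and let $U=\{|w-w_0|<w_0/2\}$. Then $\operatorname{Re}\Omega>0$ on $\overline U$. At the two points $w_0(1\pm i/4)$, the values of $\operatorname{Im}\sqrt\Omega$ have opposite signs and are bounded away from zero, uniformly in $\nu$. Fix $q$ large and $c_0\in(0,1/4)$ so that (9) has opposite signs and modulus at least $2c_0$ at these points.

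Next we bound the residues. Constants below may depend on $q$ and $\beta$, but not on $\nu$ or $w\in U$. We have

$$N(y)=1-ym-y\kappa\,(m_\star-m-\nu wm).$$

The argument of $(m_\star-m)/m$ is close to $\pi/2$, while $|\arg w|\le\pi/6$. So the last term is bounded away from zero at $y=y_\pm$. Hence at least one of $|N(y_\pm)|$ and $|1-y_\pm m|$ is bounded below. In the second case, the first line of (8) gives $|N(y_\pm)|\gtrsim|\ell|\gtrsim\nu$. By compactness, $|D'(y_\pm)|$ is bounded above and below. Thus

$$\nu\lesssim|R_\pm|\lesssim1.$$

Suppose that for infinitely many $H$ there is an $\omega_H\le e^{c_0H}$ for which $\phi_0$ has no zero in $U$. Pass to a subsequence along which $\nu$ converges and the bounded harmonic functions $H^{-1}\log|R_\pm|$ converge. Their limits take values in $[-c_0,0]$. The limits $g_\pm$ of $H^{-1}\log|R_\pm y_\pm^{-H}|$ are therefore harmonic, and $g_+-g_-$ takes both signs. This contradicts Lemma 8. Lemma 7 completes the proof. ∎

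### A.3 The exact auxiliary

Fix a policy $\pi$ and a possibly complex table $u$. Define

$$\delta=u-P\pi u,\qquad\bar u=\mu u,\qquad g=(\pi-\mu)u.$$

Let $w$ be the state function solving $w=g+\mu Pw$. Split

$$\Sigma\delta=Y+R,\qquad Y=\Sigma(\bar u-P\bar u),\qquad R=\Sigma(Cu-Pg).$$

**Lemma 9 (Triangular structure).** *We have $C\Sigma\delta=Cu-CPw$. The function $Y$ depends only on the state, and*

$$Y_h=L_h\bar u_h+B_hY_{h-1},\qquad Y_{-1}=0,$$

*where $0\preceq L_h\preceq I$ is self-adjoint and $\|B_h\|\le1$.*

*Proof.* Since $\delta=u-P\mu u-Pg$, telescoping gives

$$\mathbb E\Big[\sum_{j\ge h}\delta(x_j)\,\Big|\,x_h\Big]=(u-Pw)(x_h).\tag{11}$$

By the Markov property, the conditional mean of the earlier terms depends only on $s_h$, so $C$ removes it. This proves the first claim.

The sum of $\bar u-P\bar u$ along an episode is $\sum_j\Delta_j$, where $\Delta_0=\bar u(s_0)$ and $\Delta_j=\bar u(s_j)-P\bar u(x_{j-1})$. Terms with $j>h$ have mean zero given $x_h$. Thus $Y_h=\mathbb E[\sum_{j\le h}\Delta_j\mid s_h]$. The term $j=h$ contributes $L_h\bar u_h$, with $L_0=I$ and $L_h=I-P^*P$ for $h\geq1$. By the Markov property, the others contribute $\mathbb E[Y_{h-1}(s_{h-1})\mid s_h]$. Conditional expectations are contractions, which gives the bounds. ∎

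With deterministic transitions, the martingale increments of $\sum_hf(x_h)$ are $\mu\Sigma f(s_0)$ and $C\Sigma f(x_h)$. Hence $\langle f,\Sigma f\rangle\le\|\Sigma f\|^2$, and $\sigma=1$.

We will use an elementary fact about Hilbert spaces:

$$\operatorname{Re}\langle Y-a,Y-a'\rangle\le\epsilon^2\quad\Longrightarrow\quad\|Y\|\le\|a\|+\|a'\|+\epsilon.\tag{12}$$

It holds because the left side equals $\|Y-\frac{a+a'}2\|^2-\|\frac{a-a'}2\|^2$.

**Proof of Theorem 5(i).** Let $u=Q-Q^\star$. Then $V_Q-V_{Q^\star}=\pi u$ for a time-dependent policy $\pi$, so

$$\dot u=-\Sigma\delta+f,\qquad f=-E\delta.$$

Write $\|\cdot\|_T^2=\int_0^T\|\cdot\|^2dt$ and $\Xi=\|u(0)\|+\|f\|_T$.

*Backward pass.* By Lemma 9, $\frac d{dt}Cu=-Cu+CPw+Cf$. Convolution with $e^{-t}$ is an $L^2$ contraction, so

$$\|(Cu)_h\|_T\le\|(CPw)_h\|_T+\Xi.$$

By Cauchy–Schwarz, $\|g_h\|\le\sqrt{1/p-1}\,\|(Cu)_h\|$ for every policy. Also,

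$$\|(\mu Pw)_h\|^2+\|(CPw)_h\|^2\le\|w_{h+1}\|^2.$$

Applying Cauchy–Schwarz again to $w=\mu Pw+g$ gives

$$\|w_h\|_T\le p^{-1/2}\big(\|w_{h+1}\|_T+\Xi\big).$$

Therefore $w$, $Cu$, $g$ and $R$ all have norm at most $\mathrm{poly}\cdot p^{-H/2}\,\Xi$.

*Forward pass.* Let $\varphi=\mu(f-R)$, so that $\dot{\bar u}=\varphi-Y$. Then

$$\tfrac12\tfrac d{dt}\langle\bar u_h,L_h\bar u_h\rangle=-\langle Y_h-B_hY_{h-1},\,Y_h-\varphi_h\rangle.$$

Integrating and applying (12),

$$\|Y_h\|_T\le\|Y_{h-1}\|_T+\|\varphi_h\|_T+\|u(0)\|.$$

Hence $\|\Sigma\delta\|_T\le\mathrm{poly}\cdot p^{-H/2}\,\Xi$.

*Closing the loop.* By (1) and the assumption on $n$, we get $\|f\|_T\le\Xi/2$. Thus $\Xi\le2\|u(0)\|$ for every $T$. Both $Cu$ and its derivative are square integrable on $[0,\infty)$, so $Cu\to0$. ∎

The Jacobian of (3) at $\pi^\star$ is $-\widehat M$, where $\widehat M=\widehat\Sigma(I-P\pi^\star)$. Let $M=\Sigma(I-P\pi^\star)$. For $\operatorname{Re}\lambda>0$, define

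$$z=\frac1{1+\lambda},\qquad\pi_z=z\pi^\star+(1-z)\mu,\qquad\mathcal G(\lambda)=\max_{0\le j\le H}\|(\pi_zP)^j\|_{\infty\to\infty}.$$

**Lemma 10 (Resolvent bound).** *If $(\lambda+M)u=f$, and $w$ is defined with $\pi=\pi^\star$, then*

$$Cu=zC(Pw+f),\qquad w=\pi_zPw+z(\pi^\star-\mu)f,\tag{13}$$

*and $\|Mu\|\le\mathrm{poly}\cdot\mathcal G(\lambda)\|f\|$. In particular, $\lambda+M$ is invertible.*

*Proof.* Applying $C$ and Lemma 9 gives the first identity. Applying $\pi^\star-\mu$ to it gives $g=z(\pi^\star-\mu)(Pw+f)$, and hence the second. The operator $\pi_zP$ is nilpotent. So $w$, $Cu$, $g$ and $R$ have norm at most $\mathrm{poly}\cdot\mathcal G(\lambda)\|f\|$.

With $\varphi=\mu(f-R)$ we have $\lambda\bar u=\varphi-Y$. Therefore

$$\operatorname{Re}\langle Y_h-B_hY_{h-1},\,Y_h-\varphi_h\rangle=-\operatorname{Re}\lambda\,\langle\bar u_h,L_h\bar u_h\rangle\le0.$$

By (12), $\|Y_h\|\le\|Y_{h-1}\|+\|\varphi_h\|$. This bounds $Mu=Y+R$. ∎

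**Proof of Theorem 5(ii).** For $t\in[0,1]$ and $\operatorname{Re}\lambda\ge0$, Cauchy–Schwarz gives

$$\big(|1+t\lambda|+(1-t)|\lambda|\big)^2\le\frac2{1+t}\Big(|1+t\lambda|^2+(1-t^2)|\lambda|^2\Big)\le\frac2{1+t}\,|1+\lambda|^2.\tag{14}$$

The sum $\sum_a|\pi_z(a\mid s)|$ is convex in $\pi^\star$. When $\pi^\star$ is the point mass at $a$, it equals $|z|(|1+t\lambda|+(1-t)|\lambda|)$ with $t=\mu(a\mid s)\ge p$. Hence $\mathcal G(\lambda)\le(2/(1+p))^{H/2}$.

Suppose $\widehat Mu=-\lambda u$ with $\operatorname{Re}\lambda>0$. Then $f=(\lambda+M)u=-E(I-P\pi^\star)u$. By (1), Lemma 10 and the assumption on $n$,

$$\|f\|\le\sigma^{-1}\|E\|\,\|Mu\|\le\tfrac12\|f\|.$$

So $f=0$ and $u=0$. ∎

### A.4 Finite data

On the cycle, $\pi_zP$ acts between consecutive layers as a circulant matrix. Its eigenvectors are $s\mapsto c^s$, where $c$ now ranges over all $q$-th roots of unity. Its eigenvalues are

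$$\rho_c(\lambda)=1+(c-1)\big(p+z(p_\star-p)\big).$$

Let $\varrho=\max_c|\rho_c|\ge1$. Then $\mathcal G\le\sqrt q\,\varrho^H$.

**Lemma 11 (Sampling creates eigenvalues).** *Fix $q,A,\beta$ and a simply connected domain $U$ in the open right half-plane. Suppose that $U$ contains a point $\lambda_0$ with $|\rho_c(\lambda_0)|<1$ for all $c\ne1$, and a point $\lambda_1$ with $\varrho(\lambda_1)>1$. Then there is a $K$ with the following property. If $H^K\le n\le\varrho(\lambda_1)^{2H}$, then with probability $1-O(1/H)$ there are $\lambda\in U$ and $u$ with $\widehat Mu=-\lambda u$ and $Cu\ne0$.*

*Proof.* Constants and polynomials here may depend on the fixed data, but not on $K$, which is chosen last. Work on the event (1), and define

$$S(\lambda)=(I-P\pi^\star)(\lambda+M)^{-1},\qquad\Phi(\lambda)=\det\big(I+ES(\lambda)\big)=\frac{\det(\lambda+\widehat M)}{\det(\lambda+M)}.$$

*Step 1: if $\Phi$ has no zero, a certain trace is small.* Map the unit disc conformally onto $U$, sending $0$ to $\lambda_0$. Let $U_0\subset U_1\subset U_2\subset U_3$ be images of closed discs centered at $0$ with strictly increasing radii. Choose them so that $\varrho=1$ on $U_0$ and $\lambda_1\in U_1$.

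By Lemma 10, $\|S\|\le\mathrm{poly}\cdot\varrho^H$ on $U_3$. Hence $\log|\Phi|\le\mathrm{poly}$ on $U_3$, and $|\Phi-1|\le\mathrm{poly}/\sqrt n$ on $U_0$.

Suppose $\Phi$ has no zero in $U$, and take the branch of $\log\Phi$ that is small on $U_0$. The Borel–Carathéodory inequality gives $|\log\Phi|\le\mathrm{poly}$ on $U_2$. Hadamard's three-circles theorem then gives

$$|\Phi-1|\le\mathrm{poly}\cdot n^{-2\epsilon}\quad\text{on }U_1,$$

where $\epsilon\in(0,1/4)$ depends only on the radii.

By continuity, there is a nonrandom $\lambda_*\in U_1$ with $\varrho(\lambda_*)^H=n^{1/2-\epsilon}$. From now on evaluate everything at $\lambda_*$. The trace norm satisfies $\|ES\|_1\le\mathrm{poly}\cdot n^{-\epsilon}\le1$, so $|\Phi-1-\operatorname{tr}ES|\le\|ES\|_1^2$. Thus the absence of zeros implies

$$|\operatorname{tr}ES|\le\mathrm{poly}\cdot n^{-2\epsilon}.\tag{15}$$

*Step 2: the trace has large variance.* Let $\mathbf 1_\tau$ indicate the pairs visited by $\tau$, and put $Z(\tau)=qA\,\mathbf 1_\tau^\top S\,\mathbf 1_\tau$. Then

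$$\operatorname{tr}ES=\frac1n\sum_i\big(Z(\tau_i)-\mathbb EZ\big),\qquad|Z|\le\mathrm{poly}\cdot\varrho^H.$$

We show that $\operatorname{Var}Z\gtrsim\varrho^{2H}$. Consider two operations on episodes: swapping the first two actions, and exchanging the values $0$ and $1$ of the last action. They commute and preserve the episode law. So the mixed second difference of $Z$ under them has second moment at most $16\operatorname{Var}Z$.

For $j\in\mathbb Z_q$, consider the event

$$s_0=0,\quad a_0=1,\quad a_1=0,\quad s_{H-1}=j,\quad a_{H-1}=1.$$

Its probability tends to $q^{-2}A^{-3}$ as $H\to\infty$, because the lazy walk on $\mathbb Z_q$ mixes. On this event, the first operation subtracts from $\mathbf 1_\tau$ a fixed vector $\mathbf a$ supported on layers $0$ and $1$. The second subtracts $\mathbf b_j=\mathbf 1_{(j,1)}-\mathbf 1_{(j,0)}$, supported on the last layer. The mixed difference is

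$$qA\,(\mathbf a^\top S\,\mathbf b_j+\mathbf b_j^\top S\,\mathbf a).$$

By (13), $CS\mathbf a=0$ on the last layer, so the second term vanishes.

Choose $c$ with $|\rho_c|=\varrho>1$, so that $c\neq1$, and define $c_a$ and $m$ from it as in Appendix A.2. Apply (13) with $f=\sum_jc^j\mathbf b_j$. It gives

$$w_h(s)=c^sW_h,\qquad W_h=z\,(p_\star-p_0)\,\rho_c^{H-1-h},$$

where $p_0<p_\star$ is the optimal probability of action $0$.

Put $\Psi=u-Pw$. By (11), $Sf=\Psi-P\mu\Psi$. On layers $0$ and $1$, (13) gives

$$C\Psi_h(s,a)=(z-1)\,c^s(c_a-m)\,W_{h+1}.$$

The two paths compared by $\mathbf a$ have the same endpoints, so the terms $\mu\Psi$ cancel. Therefore

$$\begin{aligned}\mathbf a^\top Sf=\mathbf a^\top C\Psi&=(z-1)(c-1)(W_1-mW_2)\\&=(z-1)z^2(c-1)^2(p_\star-p)(p_\star-p_0)\,\rho_c^{H-3}.\end{aligned}$$

So $|\mathbf a^\top S\,\mathbf b_j|\gtrsim\varrho^H$ for some $j$, which proves the variance bound.

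*Step 3: conclusion.* Apply the Berry–Esseen theorem to whichever of $\operatorname{Re}Z$ and $\operatorname{Im}Z$ has larger variance. Its standardized third absolute moment is at most $\mathrm{poly}$, and its sample mean has standard deviation $\gtrsim n^{-\epsilon}$. So (15) has probability at most $\mathrm{poly}\cdot(n^{-\epsilon}+n^{-1/2})$. This is at most $1/H$ when $K$ is large. Hence, with probability $1-O(1/H)$, there are $\lambda\in U$ and $u\ne0$ with $\widehat Mu=-\lambda u$.

Suppose $Cu=0$. Then $(I-P\pi^\star)u$ sums to $u(s_0)$ along every episode. On layer $0$, each value $-\lambda u(s)$ is thus a nonnegative multiple of $u(s)$, which forces $u_0=0$. Then $\widehat Mu=0$ and $u=0$, a contradiction. ∎

**Proof of Theorem 6.** At $p_\star=1$,

$$\rho_c(\lambda)=z\big[(1-p)\lambda+c(1+p\lambda)\big].$$

At $\lambda=i/\sqrt{1+2p}$, equality holds in (14) with $t=p$. So some $c$ on the unit circle gives $|\rho_c|^2=2/(1+p)=2A/(A+1)$. By continuity, we can choose $q$ large, $\beta$ small and $\operatorname{Re}\lambda_1>0$ with $\varrho(\lambda_1)^2>B$. For $A=2$, the values $c=i$ and $\lambda=0.6i$ give $|\rho_c|^2=1.78/1.36>1.3$, so $q=4$ suffices.

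Apply Lemma 11 with $U$ the right half-plane and $\lambda_0=1$. At that point $\rho_c$ is a strict convex combination of $1$ and $c$, as required. This proves instability.

A minimizer of the empirical loss has zero loss, since $Q^\star$ does. Let $u=Q-Q^\star$, and take $\pi$ and $\delta$ as in the proof of Theorem 5(i). Then $\widehat\Sigma\delta=0$, and (1) gives $\Sigma\delta=0$. By Lemma 9, $Cu=CPw$. Backward induction gives $w=0$ and $Cu=0$, so $\pi_Q=\pi^\star$. ∎

**Proof of Theorem 2(b).** The remaining case is $G_{22}\equiv0$ and $G_{11}\equiv-G_{12}G_{21}$. At infinity, $G_{12}G_{21}\sim a\lambda^{-j}$ for some real $a\ne0$ and some $j\ge2$. Let

$$U=\{\zeta:|\zeta|>R_0,\ \pi/6<\arg\zeta<\pi/3\}.$$

As $\zeta\to\infty$ in $U$, the equation $\zeta\,G_{12}(\lambda)G_{21}(\lambda)=1$ has solutions asymptotic to each $j$-th root of $a\zeta$. One of these roots has argument of modulus at most $5\pi/12$. So for large $R_0$, every $\zeta\in U$ has a solution $\lambda$ with positive real part outside the spectrum of $\mathsf A$.

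Take $A=2$ and any $\beta$, and fix $\zeta_1\in U$. For $c=e^{i\vartheta}$,

$$|\rho_c(\zeta_1)|=1-\vartheta(p_\star-p)\operatorname{Im}\frac1{1+\zeta_1}+O(\vartheta^2).$$

This exceeds $1$ for $\vartheta=2\pi/q$ with $q$ large. For that $q$, we have $|\rho_c(\zeta)|<1$ for all $c\ne1$ once $|\zeta|$ is large. So Lemma 11 applies with $e^{c_0}=\varrho(\zeta_1)^2$. It gives $\zeta\in U$ and $u$ with $\widehat Mu=-\zeta u$ and $Cu\ne0$. On the event (1) every pair is visited, so $\widehat P=P$.

Take the corresponding $\lambda$, and set $e=\zeta G_{12}u$ and $v=P\pi^\star u$. The outputs of $\theta=(\lambda-\mathsf A)^{-1}\mathsf B(e,v)^\top$ are

$$Q=u,\qquad\hat r=-G_{12}(I-P\pi^\star)u.$$

Hence $\widehat\Sigma\hat r=e$ and $P\pi^\star Q=v$. So $\theta$ is an eigenvector with eigenvalue $\lambda$ and $CQ\ne0$. ∎

### A.5 The separated rule

**Proof of Proposition 3.** By (1), we may assume $\|E\|\le\sigma/2$. Then $\widehat\Sigma$ has the same kernel as $\Sigma$, and its positive eigenvalues are at least $\sigma/2$. So $\hat r$ converges at rate $e^{-\sigma t/2}$ to a reward $\hat r_\infty$ that has the same total as $r$ on every possible episode.

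Let $\xi_\infty$ solve $\xi_\infty=\widehat PV_{\hat r_\infty+\xi_\infty}$, and put

$$\Delta(t)=\max_h\,(1+1/H)^h\,\|(\xi(t)-\xi_\infty)_h\|_\infty.$$

The map $Q\mapsto V_Q$ is nonexpansive in the supremum norm. So, almost everywhere,

$$\dot\Delta\le-\frac\omega{H+1}\Delta+3\omega\|\hat r-\hat r_\infty\|_\infty.$$

Grönwall's inequality gives the stated rate.

The rewards $\hat r_\infty$ and $r$ define the same objective in the empirical MDP, where every state is reachable. Hence the limiting policy is $\pi_{\widehat Q}$, where $\widehat Q=r+\widehat PV_{\widehat Q}$. The soft performance-difference identity and backward induction give

$$J(\pi^\star)-J(\pi_{\widehat Q})=\beta\,\mathbb E^{\pi_{\widehat Q}}\sum_h\log\frac{\pi_{\widehat Q}}{\pi^\star}(a_h\mid s_h)\le2H\|\widehat Q-Q^\star\|_\infty\le2H^2\|(\widehat P-P)V_{Q^\star}\|_\infty.$$

There are at most $H/d_{\min}$ pairs, each visited at least $nd_{\min}/2$ times, and $0\le V_{Q^\star}\le H(1+\beta\log A)$. Hoeffding's inequality and a union bound complete the proof. ∎

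## B RELATED WORK

**Learning from outcomes.** Arjona-Medina et al. (2019) and Efroni et al. (2021) turn episode labels into stepwise rewards. Rule (5) is an instance of that approach, and we claim no novelty for it. Jia et al. (2025), Yuan et al. (2025), Ren & Xie (2026) and Anonymous (2027) give statistical guarantees for outcome supervision under coverage conditions. Those results do not establish convergence of stop-gradient training. Inverse preference learning (Hejna & Sadigh, 2023) also sums rewards implied by a critic, with preference labels.

**Divergence of bootstrapping.** The classical counterexamples use function approximation (Baird, 1995; Tsitsiklis & Van Roy, 1997), as do the recent ones of Mehta & Meyn (2026). Shen et al. (2026) study stationarity and convergence of stop-gradient objectives, including the stationary points of Q-learning.

The closest tabular work is that of Harutyunyan et al. (2016). Their off-policy $Q(\lambda)$ sums future residuals without importance weights, and its discounted convergence guarantee restricts the trace parameter. The first identity of Lemma 9 is a centered form of their update with trace parameter one. It is also related to regret regression (Murphy, 2003). In a finite layered MDP, updates that use only future residuals stay triangular on every dataset. Our instabilities arise because an outcome label also brings in past residuals.

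**Techniques.** Representing algorithms as linear systems in feedback follows Lessard et al. (2016). Lemma 1 adapts the classical cone argument behind almost-everywhere avoidance of unstable equilibria (see Lee et al., 2016). Theorem 5 uses the small-gain method (Zames, 1966). That tiny perturbations can move the spectrum of a non-normal matrix is well known (Trefethen & Embree, 2005; Davies & Hager, 2009; Sjöstrand & Vogel, 2021). The random-perturbation results there use independent matrix entries, whereas Lemma 11 treats the structured perturbation produced by sampling episodes.
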